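# On the limits of feedback stabilization of quantum systems with an unknown input offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $N$-level quantum system under continuous non-demolition measurement, whose control input carries an unknown constant offset. The target is a non-degenerate eigenstate of the measurement operator, which every nonzero offset couples to the other levels. For inefficient detection, we prove that any bounded causal controller fails for all but countably many offsets: almost surely, the fidelity comes arbitrarily close to zero at arbitrarily late times. Under an additional reachability assumption, the best worst-case mean infidelity accumulated by such controllers up to time $T$, over a ball of offsets, is of order $\log^2T$. An explicit filter-free controller attains this order. Finally, we treat spin-$\frac12$ systems with perfect detection, no free Hamiltonian and known measurement strength. There, almost sure convergence for all offsets in a bounded interval is possible, but only with unbounded controls, and the optimal almost sure order of the infidelity is $\log\log t/\log t$.

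## I. Introduction

The state of a continuously observed quantum system, conditioned on the measurement record, obeys a stochastic master equation [1]. A non-demolition measurement drives this state to a random eigenstate of the measurement operator. For known spin systems, feedback can select the eigenstate with probability one [2].

In an experiment the model is known only approximately. Liang, Amini and Mason [3] proved that almost sure exponential stabilization of a spin-$\frac12$ system tolerates errors on the initial state, the level splitting, the detector efficiency and the measurement strength, within an explicit range. Their result was extended to $N$ levels and to more general models in [4], [5], and adaptive tuning of the parameters was proposed in [6].

These uncertainties all leave the target invariant. Liang, Ohki and Ticozzi [7] obtain convergence under wider classes of invariance-preserving perturbations, and error bounds for the others. Liang and Dong [8] allow time-varying uncertainties, and list perturbations that destroy invariance as a future direction.

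The simplest perturbation of the latter kind is a constant offset on the input, such as a stray transverse field. In classical regulation it is removed by an integrator, the basic instance of the internal model principle [9]. Proportional-integral quantum feedback is studied in [10], and a residual error due to an unknown constant Hamiltonian is observed in [11]. To our knowledge, it was not known whether some controller can remove the offset and restore convergence. The impossibility theorem of Qi, Pan and Guo [12] does not apply. It concerns targets that are not eigenstates of the measurement operator, and holds even for a known model.

In this paper we study this question for causal controllers with arbitrary memory and randomization. The target is a non-degenerate eigenstate that every nonzero offset couples to the other levels. We write $p_t$ for the infidelity and $\eta$ for the detector efficiency.

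1. **Almost sure stabilization is impossible for $\eta<1$.** For each bounded controller, $\limsup p_t=1$ almost surely, except for countably many offsets. With a single input, unbounded controllers do not give convergence either (Theorem 1).
2. **The optimal cumulative infidelity is of order $\log^2T$ for $\eta<1$.** No bounded controller does better on a set of offsets of positive measure (Theorem 2). Under a reachability assumption, this order is attained uniformly over a given ball of offsets (Theorem 3). For spin-$\frac12$ systems, the physical parameters of [3] may also be unknown, within any given compact set with $0<\eta<1$ (Proposition 1).
3. **Perfect detection changes the answer.** Consider a spin-$\frac12$ system with $\eta=1$, no free Hamiltonian and known measurement strength. One controller gives $p_t=O(\log\log t/\log t)$ almost surely for all offsets in a given bounded interval (Theorem 4). Already for a system started at the target, and for almost every offset, this order cannot be improved and bounded controllers fail (Theorem 5).

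The obstruction is that a converging controller must determine the offset exactly. When $\eta<1$, a converging trajectory leaves a record that is absolutely continuous with respect to pure noise, and such records can single out only countably many values.

Our use of a control-independent measure of impurity follows [12]. A potential of this type was related to the relative entropy of a qubit record in [13]. Regret bounds for learning and calibration in discrete rounds appear in [14]–[16]. Those models have a fresh preparation or a directly observed check in each round, whereas here a departure from the target must itself be inferred from a noisy record.

*Notations.* The adjoint of $A$ is $A^*$, the identity is $\mathbb 1$, and $\langle a,a'\rangle=a^*a'$. The Lebesgue measure of $S$ is $|S|$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on the stated bounds for the control and the offset, but not on time or on the initial state.

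## II. System description

We consider

$$
\begin{aligned}
d\rho_t&=\mathcal L_{u_t-b}(\rho_t)\,dt+\sqrt\eta\,\big(L\rho_t+\rho_tL-2\mathrm{Tr}(L\rho_t)\rho_t\big)\,dW_t,\\
dY_t&=s(\rho_t)\,dt+dW_t,
\end{aligned}\tag{1}
$$

where

- $\rho_t$ is a density matrix on $\mathbb C^N$, $W$ is a Wiener process and $Y$ is the output;
- $L=L^*$ is the measurement operator, $\eta\in(0,1]$, and $s(\rho)=2\sqrt\eta\,\mathrm{Tr}(L\rho)$;
- $\mathcal L_v(\rho)=-i[H(v),\rho]-\frac12[L,[L,\rho]]$, where $H(v)=H_0+\sum_{j=1}^mv_jH_j$ and the $H_j$ are Hermitian;
- $u_t\in\mathbb R^m$ is the control and $b\in\mathbb R^m$ is the unknown offset.

The target is $P=\psi\psi^*$ with $|\psi|=1$, and $Q=\mathbb 1-P$. The following hypothesis is in force throughout.

**H1:** $\psi$ is an eigenvector of $H_0$, and of $L$ for a simple eigenvalue. The real-linear map $B:v\mapsto Q\sum_jv_jH_j\psi$ is injective.

For the constructions of Section V we also assume reachability.

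**H2:** There exist $v$ and $t_0>0$ such that $\mathrm{Tr}(Pe^{t_0\mathcal L_v}\rho)>0$ for every state $\rho$.

Both hypotheses hold for every eigenstate of a spin system, where $H_0=\omega J_z$, $H_1=J_y$ and $L=\sqrt MJ_z$ with $M>0$. To check H2, take $v\ne0$. By (9) below, the purity of $e^{t\mathcal L_v}\rho$ is non-increasing, and it is constant only along diagonal solutions. The only such solution is $\mathbb 1/N$, so $e^{t\mathcal L_v}\rho\to\mathbb 1/N$ by LaSalle's principle. The case $N=2$, $b=0$ is the system of [3].

We subtract scalars from $L$ and the $H_j$, and the corresponding constant drift from $Y$, so that

$$L\psi=0,\qquad H(v)\psi=Bv,\qquad L^2\ge g^2Q\quad\text{for some }g>0.$$

Set $p=\mathrm{Tr}(Q\rho)$ and $w=Q\rho\psi$. Then $|w|^2\le p$ and $|s|\le Cp$. With $v=u_t-b$ and $A_v=-iQH(v)Q-\frac12L^2$, equation (1) gives

$$
\begin{aligned}
dw&=\big(A_vw-i(1-p)Bv+iQ\rho QBv\big)dt+(\sqrt\eta L-s)w\,dW,\\
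dp&=-2\,\mathrm{Im}\langle Bv,w\rangle\,dt+s(1-p)\,dW.
\end{aligned}\tag{2}
$$

We work on the canonical space of the output $Y$ and of a random seed. Under the reference law $\mathbb P_*$, the output is a Wiener process independent of the seed. Let $\mathcal F_t$ be generated by the seed and the output up to time $t$.

**Definition 1.** A *controller* is an $(\mathcal F_t)$-progressively measurable process $u$ with locally bounded paths. It is *bounded* if $|u_t|$ has a deterministic bound independent of $t$.

A controller may use all the data of the model except $b$. The closed loop is constructed in the usual way [1]. One solves the positivity-preserving linear equation

$$d\sigma_t^b=\mathcal L_{u_t-b}(\sigma^b_t)\,dt+\sqrt\eta\,(L\sigma^b_t+\sigma^b_tL)\,dY_t,\qquad\sigma_0^b=\rho_0,\tag{3}$$

and sets $Z^b=\mathrm{Tr}\,\sigma^b$ and $\rho^b=\sigma^b/Z^b$. Then $dZ^b=Z^bs(\rho^b)\,dY$. Under the law $\mathbb P_b$ with density $Z_t^b$ on $\mathcal F_t$, the process $\rho^b$ solves (1).

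These laws are equivalent on each $\mathcal F_t$, so states with different offsets can be compared on the same record. We omit the superscript $b$ when there is no ambiguity. The *cumulative infidelity* is

$$\mathcal R_T(b)=\mathbb E_b\int_0^Tp_t\,dt.$$

## III. Basic stochastic tools

We write $\mathscr LV$ for the drift of an Itô process $V$. Suppose that $V\ge0$ and $\mathscr LV\le\varphi(t)$ before a stopping time $\tau\le T$, where $\varphi\ge0$ is deterministic. Optional stopping gives

$$\mathbb P\Big(\sup_{t\le\tau}V_t\ge a\Big)\le a^{-1}\Big(\mathbb EV_0+\int_0^T\varphi\Big).\tag{4}$$

We also use the exponential martingale inequality and the conditional Borel–Cantelli lemma. Two laws with densities $Z,Z'$ satisfy

$$\tfrac12\mathbb E_*|Z-Z'|\le\big(2-2\mathbb E_*\sqrt{ZZ'}\big)^{1/2},\tag{5}$$

and the left side is their total variation distance.

**Lemma 1.** *If $E\subset\{\int_0^\infty s(\rho_t^b)^2dt<\infty\}$ and $\mathbb P_b(E)>0$, then $\mathbb P_*(E)>0$.*

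*Proof.* Let $\tau_n$ be the time at which the integral reaches $n$. By Novikov's criterion, $Z^b_{t\wedge\tau_n}$ is uniformly integrable, so $\mathbb P_b\ll\mathbb P_*$ on $\mathcal F_{\tau_n}$. The event $E$ is the union of the events $E\cap\{\tau_n=\infty\}\in\mathcal F_{\tau_n}$. $\square$

**Lemma 2.** *Let $\eta<1$ and let $\tau$ be a bounded stopping time. Suppose that $\chi_t$ lies in the range of $Q$ and that, on $[0,\tau]$,*

$$d\chi=(A_{v_t}\chi+R_t)\,dt+(\sqrt\eta L+\nu_t)\chi\,dW,$$

*with $\chi,R,\nu$ bounded and $\nu$ real. Then*

$$\mathbb E\int_0^\tau|\chi|\le C\Big(|\chi_0|+\mathbb E\int_0^\tau|R|\Big).$$

*Proof.* Apply Itô's formula to $(|\chi|^2+\delta)^{1/2}$ and let $\delta\to0$, by dominated convergence. The drift vanishes where $\chi=0$. Elsewhere, the first-order term is at most $|R|-|L\chi|^2/(2|\chi|)$. The second-order term involves only the component of the noise orthogonal to $\chi$, so it is at most $\eta|L\chi|^2/(2|\chi|)$. The sum is at most $|R|-\frac12(1-\eta)g^2|\chi|$. $\square$

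To compare two offsets $b,b'$, we use a conditional version of the two-sided master equation of Gammelmark and Mølmer [17]. Primes refer to $b'$. Let $X_0=\rho_0$ and

$$dX=\big(-iH(u-b)X+iXH(u-b')-\tfrac12[L,[L,X]]\big)dt+\sqrt\eta\,(LX+XL)\,dY.\tag{6}$$

**Lemma 3.** *For all vectors $a,a'$, we have $|a^*Xa'|^2\le(a^*\sigma a)(a'^*\sigma'a')$. In particular, $|\mathrm{Tr}X|\le\sqrt{ZZ'}$.*

*Proof.* The matrix $\begin{pmatrix}\sigma&X\\X^*&\sigma'\end{pmatrix}$ solves (3) with the operators $H(u-b)\oplus H(u-b')$ and $L\oplus L$. It is positive semidefinite initially, hence at all times. $\square$

## IV. Obstruction to almost sure stabilization

We first show that a converging controller must determine the offset. Set $\bar u_t=t^{-1}\int_0^tu$.

**Lemma 4.** *Suppose that $u$ is bounded or that $m=1$. Then $\bar u_t\to b$, $\mathbb P_b$-almost surely on $\{p_t\to0\}$.*

*Proof.* Stochastic integrals with bounded integrands are almost surely $o(t)$. If $u$ is bounded, then $\mathscr Lw=-iB(u-b)+O(\sqrt p)$ by (2). Integrating and dividing by $t$ gives $B(\bar u_t-b)\to0$, and $B$ is injective.

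Let $m=1$. The vector field $\rho\mapsto-i[H_1,\rho]$ does not vanish at $P$. By the flow-box theorem, some smooth function $\vartheta$ has derivative one along this field near $P$. Both $\mathcal L_0$ and the diffusion coefficient vanish at $P$. On $\{p_t\to0\}$ we thus have $\mathscr L\vartheta(\rho_t)=u_t-b+o(1)$, and we conclude in the same way. $\square$

Let $\lambda(\rho)$ be one minus the largest eigenvalue of $\rho$. It satisfies $\lambda\le p$, and it is smooth where $\lambda<\frac12$. On that set we write $d\lambda=a\,dt+h\,dW$.

**Lemma 5.** *Let $\eta<1$ and $p_*=(1-\sqrt\eta)/4$. The coefficients $a,h$ do not depend on the control or the offset. Moreover:*

1. *if $\lambda\le p_*$, then $a\ge0$ and $|h|\le C\lambda$;*
2. *if $p\le p_*$, then $a\ge c|w|^2$ and $s^2\le C(a+h^2)$.*

*Proof.* Let $\lambda_1>\lambda_2\ge\dots$ be the eigenvalues of $\rho$ and $\phi$ its leading unit eigenvector. Let $L_{jk}$ be the entries of $L$ in an eigenbasis. Second-order perturbation theory and Itô's formula give

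$$a=\sum_{j\ge2}|L_{j1}|^2\,\frac{(\lambda_1-\lambda_j)^2-\eta(\lambda_1+\lambda_j)^2}{\lambda_1-\lambda_j},\qquad h=\lambda_1\big(s(\rho)-s(\phi\phi^*)\big).$$

Hence $|h|\le C\lambda$. If $\lambda\le p_*$, then $\lambda_1-\lambda_j\ge1-2p_*>\sqrt\eta$. The sum $\sum_{j\ge2}|L_{j1}|^2$ is the variance of $L$ in the state $\phi$, which is at least $g^2|P\phi|^2|Q\phi|^2$. Therefore $a\ge c|P\phi|^2|Q\phi|^2$.

If $p\le p_*$, then $|Q\phi|^2\le p/\lambda_1\le\frac13$, so $a\ge c|Q\phi|^2$. Writing $\rho$ as $\lambda_1\phi\phi^*$ plus a matrix supported on $\phi^\perp$ gives $|w|\le|Q\phi|$. Finally, $|s(\rho)|\le2|h|+C|Q\phi|^2$. $\square$

**Lemma 6.** *Let $\eta\in(0,1]$ and let $u$ be bounded. Then $\limsup p_t\in\{0,1\}$, $\mathbb P_b$-almost surely.*

*Proof.* Fix $\delta\in(0,1)$ and suppose that $p_0\ge\delta$. The state has weight at least $\delta/2$ on the positive or the negative spectral subspace of $L$. We treat the first case, the second being symmetric.

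Let $K_t=e^{\sqrt\eta Y_tL}$. By Itô's formula, $\tilde\sigma=K^{-1}\sigma K^{-1}$ is absolutely continuous, with $\|\dot{\tilde\sigma}\|\le Ce^{C|Y_t|}\|\tilde\sigma\|$. For $\varepsilon\le1$, consider

$$E=\Big\{Y_\varepsilon\ge R,\ \sup_{t\le\varepsilon}|Y_t|\le R+1\Big\}.$$

On $E$ we have $\|\tilde\sigma_\varepsilon-\rho_0\|\le C_R\,\varepsilon$. Choose $R$ large and then $\varepsilon$ small. On $E$ we obtain

$$\mathrm{Tr}(P\sigma_\varepsilon)\le2,\qquad Z_\varepsilon\ge\tfrac\delta4e^{2\sqrt\eta gR}\ge2/\delta.$$

Thus $p_\varepsilon\ge1-\delta$ on $E$, and $\mathbb P_b(E)\ge\mathbb P_*(E)>0$.

This estimate uses only the bound on $u$, so it holds conditionally at every stopping time at which $p\ge\delta$. By the conditional Borel–Cantelli lemma, $\limsup p_t>\delta$ almost surely implies $\limsup p_t\ge1-\delta$. Let $\delta\to0$. $\square$

**Theorem 1.** *Assume H1, and suppose that $u$ is bounded or that $m=1$. The set*

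$$\mathcal C=\{b:\ \mathbb P_*(\bar u_t\to b)>0\}$$

*is at most countable. For every $b\notin\mathcal C$ and every initial state, the following hold $\mathbb P_b$-almost surely.*

1. *If $\eta<1$, then $\rho_t$ does not converge to the target. If in addition $u$ is bounded, then $\liminf_{t\to\infty}\mathrm{Tr}(P\rho_t)=0$.*
2. *For any $\eta$, the infidelity is not $O(t^{-\gamma})$ for any $\gamma>\frac12$. In particular, it does not decay exponentially.*

*Proof.* The events $\{\bar u_t\to b\}$ are pairwise disjoint, so $\mathcal C$ is at most countable. For $b\notin\mathcal C$, Lemmas 1 and 4 give

$$\mathbb P_b\Big(p_t\to0,\ \int_0^\infty s^2dt<\infty\Big)=0.$$

Since $|s|\le Cp$, this proves the second assertion.

Let $\eta<1$ and $\tau_n=\inf\{t\ge n:p_t>p_*\}$. On $[n,\tau_n)$, Lemma 5 gives

$$\mathscr L(\lambda+\lambda^2)\ge a+h^2\ge cs^2.$$

As $\lambda$ is bounded, $\mathbb E_b\int_n^{\tau_n}s^2dt<\infty$. If $p_t\to0$, some $\tau_n$ is infinite. Hence $\int_0^\infty s^2dt<\infty$ almost surely on $\{p_t\to0\}$, and this event has probability zero. Lemma 6 completes the proof. $\square$

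**Remark 1.** The set $\mathcal C$ does not depend on $H_0$, so the theorem extends to arbitrary static Hamiltonian errors. Let $u$ be bounded, $\eta<1$ and $b=0$, and replace $H_0$ by any Hermitian $H$. If the state converges to $P$ with positive probability, the proof of Lemma 4 gives $QH\psi=-Bb'$ for some $b'$. Theorem 1, with free Hamiltonian $H+\sum_jb'_jH_j$, then gives $b'\in\mathcal C$. One controller can therefore stabilize only a countable union of proper affine subspaces of Hamiltonians. In this sense, the invariance assumptions in [7], [8] cannot be removed.

## V. Optimal cumulative infidelity

In this section $\eta<1$, the controller is bounded, and $|b|\le\beta$ for a given $\beta>0$.

### A. Lower bound

Set $D_T(b)=1+\mathbb E_b\int_0^T(|w|+p)\,dt$. If $D_T$ is small, the mean control estimates the offset accurately, and yet the record depends little on the offset. The next proof plays these two facts against each other. It combines Le Cam's two-point method with an estimate in the spirit of the hybrid argument of [18].

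**Lemma 7.** *If $|b-b'|=T^{-1/2}$, then $D_T(b)+D_T(b')\ge c\sqrt T$.*

*Proof.* Write $\varepsilon=|b-b'|$ and $D=D_T(b)+D_T(b')$.

*Step 1: estimation.* Integrate the equation for $w$ in (2). The stochastic integral has $L^1$ norm at most $C(\mathbb E_b\int_0^Tp)^{1/2}\le CD$. Since $B$ is injective, $\mathbb E_b|\bar u_T-b|\le CD/T$. The same holds for $b'$.

Let $\mathrm{TV}$ be the total variation distance between $\mathbb P_b$ and $\mathbb P_{b'}$ on $\mathcal F_T$. Applying Markov's inequality to the event $\{|\bar u_T-b|<\varepsilon/2\}$ under both laws yields

$$1-\mathrm{TV}\le CD/(\varepsilon T).\tag{7}$$

*Step 2: the off-diagonal block of $X$.* Let $\tau$ be the minimum of $T$ and the exit time of $Z/Z'$ from $(\frac12,2)$. We work under $\mathbb P_b$, before $\tau$. Put

$$x=QX\psi/Z,\qquad\alpha=\psi^*X\psi/Z,\qquad\tilde p=p+p'.$$

By Lemma 3, $\alpha$ is bounded, $x$ and $QX^*\psi/Z$ are $O(\sqrt{\tilde p})$, and $QXQ/Z=O(\tilde p)$. Equation (6) gives

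$$
\begin{aligned}
dx&=\big(A_vx-i\alpha Bv+O(\tilde p)\big)dt+(\sqrt\eta L-s)x\,dW,\\
d\alpha&=O(\sqrt{\tilde p})\,dt-s\alpha\,dW.
\end{aligned}
$$

Let $\chi=(1-p)x-\alpha w$, so that $\chi_0=0$. The leading terms in $Bv$ cancel by (2). Since $s=O(p)$,

$$d\chi=\big(A_v\chi+O(\tilde p)\big)dt+(\sqrt\eta L-2s)\chi\,dW.$$

We have $|x|\le|\chi|+C(|w|+p)$. Also $\mathbb E_b\int_0^\tau p'\le2\,\mathbb E_{b'}\int_0^Tp'$, because $Z\le2Z'$ before $\tau$. Lemma 2 now gives

$$\mathbb E_*\int_0^\tau|QX\psi|\,dt=\mathbb E_b\int_0^\tau|x|\,dt\le CD.$$

Exchanging $b$ and $b'$ gives the same bound for $QX^*\psi$. It also holds for $QXQ$, whose norm is at most $Zp+Z'p'$.

*Step 3: indistinguishability.* Under $\mathbb P_*$, the drift of $\mathrm{Tr}X$ is $i\sum_j(b_j-b_j')\mathrm{Tr}(H_jX)$. As $\psi^*H_j\psi=0$, it involves only the three blocks bounded in Step 2. Thus

$$1-\mathbb E_*\sqrt{Z_\tau Z'_\tau}\le|1-\mathbb E_*\mathrm{Tr}X_\tau|\le C\varepsilon D.$$

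On $\{\tau<T\}$ we have $Z_\tau+Z'_\tau=3|Z_\tau-Z'_\tau|$. Hence $\mathbb E_*|Z_T-Z_T'|\le3\,\mathbb E_*|Z_\tau-Z'_\tau|$, and (5) gives $\mathrm{TV}\le C\sqrt{\varepsilon D}$.

Together with (7), this shows that $y=D/\sqrt T$ satisfies $1\le C(y+\sqrt y)$. $\square$

The next lemma provides the second logarithm. A small coherence creates impurity, which accumulates infidelity at every larger scale.

**Lemma 8.** *For $k\ge1$ and $I_k=[2^{k-1},2^k]$,*

$$k\,\mathbb E_b\int_{I_k}|w|^2\,1_{\{p\le2^{-k/4}\}}\,dt\le C\Big(1+\mathbb E_b\int_{I_k}p\,dt\Big).$$

*Proof.* We may assume that $\Lambda=2^{-k/4}\le p_*/4$. Choose a continuous $\zeta$ with values in $[0,1]$, supported in $[\Lambda/2,p_*]$ and equal to one on $[\Lambda,p_*/2]$. Define $f$ by $f(0)=0$ and $f'(x)=\int_x^\infty\zeta(y)\,dy/y$.

Then $0\le f\le p_*$, $|f''(x)|\le1/x$, and $f'\ge ck$ on $[0,\Lambda]$. Since $f$ is constant beyond $p_*$, the function $f(\lambda)$ is $C^2$ on all states. Lemma 5 gives

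$$\mathscr Lf(\lambda)\ge ck\,|w|^21_{\{p\le\Lambda\}}-Cp.$$

Integrate over $I_k$ and take expectations. $\square$

**Theorem 2.** *Assume H1 and $\eta<1$, and let $u$ be bounded. There is $c>0$, depending only on the model, on $\beta$ and on the bound for $u$, such that*

$$\liminf_{T\to\infty}\ \frac1{|S|\log^2T}\int_S\mathcal R_T(b)\,db\ \ge\ c$$

*for every initial state and every $S\subset\{|b|\le\beta\}$ of positive measure. In particular, $\limsup_T\mathcal R_T(b)/\log^2T\ge c$ for almost every $b$ in this ball.*

*Proof.* Let $\langle\cdot\rangle_S$ denote the average over $b\in S$, and put $R_j=\langle\mathbb E_b\int_{I_j}p\rangle_S$. On $\{p>2^{-j/4}\}$ we have $|w|\le2^{j/8}p$. Lemma 8 and the Cauchy–Schwarz inequality therefore give

$$\Big\langle\mathbb E_b\int_{I_j}|w|\Big\rangle_S\le C\sqrt{2^j(1+R_j)/j}+2^{j/8}R_j.\tag{8}$$

A sufficiently small translate of $S$ meets $S$ in measure at least $|S|/2$. Averaging Lemma 7 over this intersection gives $\langle D_T\rangle_S\ge c\sqrt T$ for large $T$, with $c$ independent of $S$.

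It suffices to prove that $\sum_{j\le n}R_j\ge cn^2$ for large $n$, and we may assume that this sum is at most $n^2$. For $n/2\le k\le n$, (8) gives

$$c\le2^{-k/2}\langle D_{2^k}\rangle_S\le C\sum_{j\le k}2^{(j-k)/2}\sqrt{(1+R_j)/j}+Cn^22^{-3n/16}.$$

The last term tends to zero. Using the Cauchy–Schwarz inequality and $k/j\le1+k-j$, we obtain

$$ck\le\sum_{j\le k}(1+k-j)\,2^{(j-k)/2}(1+R_j).$$

Summing over $n/2\le k\le n$ gives $cn^2\le C(n+\sum_{j\le n}R_j)$, as required.

If the last assertion failed, there would be $c'<c$, $T_0$ and a set $S$ of positive measure on which $\mathcal R_T\le c'\log^2T$ for all $T\ge T_0$. This contradicts the first assertion. $\square$

### B. A controller attaining the bound

A small constant error $v=u-b$ makes the system jump out of the target at a rate of order $|v|^2$, as in the theory of measurement-induced jumps [19]. The controller will hold a constant value until it detects a jump, and search near the value that has lasted longest.

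In Lemmas 9–12, $v$ is constant and $|v|\le2\beta$. We write $\bar\rho_t=e^{t\mathcal L_v}\rho_0$, and $\bar p,\bar w$ for its components. They solve (2) without the noise terms.

**Lemma 9.** *Let $\ell\ge2$ and $\delta=1-\mathrm{Tr}\,\bar\rho_\ell^2$. Then $\int_0^\ell|\bar w|^2\le C\delta$ and, on $[0,\ell]$,*

$$|\bar w|\le C\delta^{1/3},\qquad\bar p(1-\bar p)\le\delta+|\bar w|^2.$$

*Moreover, if $p_0=1$, then $\bar p_t\ge c_0$ for all $t\ge2$, where $c_0>0$ is a constant.*

*Proof.* We have

$$\frac d{dt}\mathrm{Tr}\,\bar\rho^2=-\|[L,\bar\rho]\|_{\mathrm{HS}}^2\le-2g^2|\bar w|^2.\tag{9}$$

This gives the integral bound. The bound on $|\bar w|$ follows because $\bar w$ is uniformly Lipschitz in time. The third bound follows from (9) and $\mathrm{Tr}\,\rho^2\le1-2p(1-p)+2|w|^2$.

If $p_0=1$ and $\bar p_\ell<\frac12$, then $\bar p$ has crossed $\frac12$, which forces $\delta\ge c$. We conclude using $\delta\le2\bar p_\ell$. $\square$

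A *test of length $\ell$* is an event, called an *alarm*, determined by the increments of the output over a time $\ell$.

**Lemma 10.** *There are tests of every integer length $\ell\ge\ell_0$, independent of $v$, such that:*

1. *$\mathbb P_*(\mathrm{alarm})\le e^{-c\ell}$;*
2. *if $p_0=1$, the probability of an alarm is at least a constant $c_1>0$.*

*Proof.* Itô's formula gives

$$\frac d{dt}\mathbb EY_t^2=1+2\,\mathbb E[Y_ts_t],\qquad\frac d{dt}\mathbb E[Y_ts_t]=4\eta\,\mathrm{Tr}(L^2\bar\rho_t)+O(\mathbb E|Y_t|).$$

Hence $\mathbb EY_\varepsilon^2=\varepsilon+4\eta\varepsilon^2\mathrm{Tr}(L^2\rho_0)+O(\varepsilon^{5/2})$. For $1/\varepsilon$ an integer, set

$$\Xi=\frac1{\varepsilon\ell}\sum_{i=1}^{\ell/\varepsilon}\big((Y_{i\varepsilon}-Y_{(i-1)\varepsilon})^2-\varepsilon\big).$$

Raise an alarm when $\Xi>\mu:=\eta g^2c_0$.

Fix $\varepsilon$ small enough. If $p_0=1$ and $\ell$ is large, Lemma 9 gives $\mathbb E\Xi\ge2\mu$, while $\mathbb E\Xi^2\le C$. Then

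$$\mu\le\mathbb E[\Xi\,1_{\{\Xi>\mu\}}]\le C\,\mathbb P(\Xi>\mu)^{1/2},$$

which proves the second property. The first is Chernoff's bound for a chi-square variable. $\square$

A *window* consists of a waiting time $\ell$ followed by a test of length $\ell$. We may assume $\ell_0\ge2$.

**Lemma 11.** *For every initial state, the probability $\pi$ of an alarm in one window satisfies*

$$\pi\ge c\min\{1,\ell|v|^2\},\qquad\mathbb E\int_0^{2\ell}p_t\,dt\le C\ell\pi.$$

*Proof.* By the linearity of (3), $\pi=\mathrm{Tr}(\mathsf E\bar\rho_\ell)$ for a matrix $0\le\mathsf E\le\mathbb 1$. Lemma 10 gives $Q\mathsf EQ\ge c_1Q$.

For any state $\rho$, the Schur complement $\rho-\rho P\rho/\mathrm{Tr}(P\rho)$ lies between $0$ and $\rho$ and annihilates $\psi$. (It is read as $\rho$ when $\rho\psi=0$.) Its trace is at least $\lambda(\rho)\ge\frac12(1-\mathrm{Tr}\rho^2)$. With $\delta$ as in Lemma 9, this proves the first of the bounds

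$$\pi\ge c_1\delta/2,\qquad\pi\ge c_1\bar p_\ell-2|\bar w_\ell|.$$

The second comes from the block decomposition of $\bar\rho_\ell$.

The lemma is immediate unless $\pi$ is smaller than a fixed small constant. In that case $\delta$, $\sup_{[0,\ell]}|\bar w|$ and $\bar p_\ell$ are small. Lemma 9 and continuity give $\bar p\le\frac14$ on $[0,\ell]$, and then $\int_0^\ell\bar p\le C\ell\delta$.

On this interval, (2) gives

$$\mathrm{Re}\langle-iBv,\ \dot{\bar w}-A_v\bar w\rangle\ge\tfrac12|Bv|^2.$$

Multiply by $\min\{1,t,\ell-t\}$ and integrate by parts. We obtain $\ell|v|\le C\int_0^\ell|\bar w|\le C\sqrt{\ell\delta}$. Thus $\ell|v|^2\le C\delta\le C\pi$.

Finally, choose $t_1\le\ell$ with $\bar p_{t_1}\le C\delta$. For $t\ge t_1$, (2) gives

$$|\bar w_t|\le C\sqrt\delta\,e^{-g^2(t-t_1)/2}+C|v|,\qquad|\dot{\bar p}_t|\le C|v||\bar w_t|.$$

Hence $\bar p\le C(\delta+\ell|v|^2)\le C\pi$ on $[t_1,2\ell]$. $\square$

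**Lemma 12.** *For every $E\in\mathcal F_T$,*

$$\mathbb P_b(E)\ge(1-p_0)\,\mathbb P_*(E)-C|v|(1+T|v|).$$

*Proof.* Since $L\psi=0$, the process $\psi^*\sigma_t\psi$ has no $dY$ term in (3). Its derivative is bounded by $C|v|Z_t|w_t|$. As $Z_T\ge\psi^*\sigma_T\psi$,

$$\mathbb P_b(E)\ge(1-p_0)\,\mathbb P_*(E)-C|v|\,\mathbb E_b\int_0^T|w|.$$

Apply Lemma 2 to $w$, with $R_t=O(|v|)$. $\square$

**The controller.** Put $\ell_k=Kk$ and $T_k=2^{k+1}\ell_k$. Choose the integer $K\ge\ell_0$ so that, under $\mathbb P_*$, the probability of an alarm in $2^k$ tests of length $\ell_k$ is at most $\frac12$ for all $k\ge1$.

The controller stores a level $k$ and an estimate $\hat b$, initially $1$ and $0$. It repeats the following *trial*, with independent random draws.

1. For a time $t_0$, apply a constant control drawn uniformly from the unit ball.
2. Draw $\zeta\in\mathbb R^m$ with density proportional to $(1+|\zeta|)^{-m-1}$. Let $U$ be the projection of $\hat b+T_k^{-1/2}\zeta$ on the ball of radius $\beta$.
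3. Apply $u=U$ during $2^k$ windows with $\ell=\ell_k$, ending the trial at the first alarm. If there is no alarm, the trial *succeeds*: replace $\hat b$ by $U$ and $k$ by $k+1$.

**Theorem 3.** *Assume H1, H2 and $\eta<1$. The above bounded controller satisfies*

$$\mathcal R_T(b)\le C\log^2T$$

*for all $T\ge2$, all $|b|\le\beta$ and all initial states.*

*Proof.* *Step 1: reset.* The determinant of the positive semidefinite matrix $e^{t_0\mathcal L_v^*}(P)$ is analytic in $v$, and it is not identically zero by H2. The average of this matrix over a unit ball is therefore positive definite, and it depends continuously on the centre. So the mean fidelity after the first operation of a trial is at least some $c_2>0$, whatever the past.

*Step 2: probability of success.* Let $d_k=|\hat b-b|\sqrt{T_k}$ during level $k$, and let $N_k$ be the number of trials at that level. If $|U-b|\sqrt{T_k}\le\varepsilon\le1$, Lemma 12 shows that the trial succeeds with probability at least $c_2/2-C\varepsilon$. Fix $\varepsilon$ so that this is at least $c_2/4$.

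Such a value of $U$ is drawn with probability at least $c(1+d_k)^{-m-1}$, since the projection does not increase the distance to $b$. Hence

$$\mathbb EN_k\le C\mu_k,\qquad\mu_k:=\mathbb E(1+d_k)^{m+1}.$$

*Step 3: accuracy of the estimate.* By Lemma 11, a trial with $x=|U-b|\sqrt{T_k}$ succeeds with probability at most $\exp(-c\min\{2^k,x^2\})$. Since $x\le C2^k$, this is at most $Ce^{-cx}$. After a success, $d_{k+1}\le2x$. Summing over the trials of level $k$, we obtain for every $y>0$

$$\mu_{k+1}\le(1+2y)^{m+1}+C\mu_k\sup_{x\ge y}(1+2x)^{m+1}e^{-cx}.$$

For large $y$, the coefficient of $\mu_k$ is at most $\frac12$. Thus $\mu_k$ and $\mathbb EN_k$ are bounded uniformly in $k$.

*Step 4: cost.* By Lemma 11, the conditional mean of $\int p\,dt$ over a window is at most $C\ell_k$ times the conditional probability of an alarm. A trial contains at most one alarm, so its mean cost is at most $t_0+C\ell_k\le Ck$. By Step 3, the whole of level $k$ has mean cost at most $Ck$.

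Level $k$ lasts at least $2^k$ time units, so only levels $k\le1+\log_2T$ start before $T$. Summing their costs proves the theorem. $\square$

We now restore the parameter uncertainties of [3]. For a spin-$\frac12$ system we use Bloch coordinates $(x,y,z)$, with target $z=1$. We denote by $\tilde Y$ the unshifted output, so that $d\tilde Y=\sqrt{\eta M}\,z\,dt+dW$.

**Proposition 1.** *For spin-$\frac12$ systems, one bounded controller satisfies the bound of Theorem 3 for all $(\omega,\eta,M)$ in any given compact subset of $\mathbb R\times(0,1)\times(0,\infty)$.*

*Proof.* The controller uses the model only through $t_0$, the tests and $K$. One may take $t_0=1$. Indeed, for $v\ne0$, (9) shows that $\bar\rho_1$ is not pure, so it is positive definite. The constants in the proofs are uniform on the compact set, and it remains to find common tests satisfying Lemma 10.

Let $\mu=\frac12\min\sqrt{\eta M}$, and raise an alarm when $\tilde Y_\ell<\mu\ell$. Under $\mathbb P_*$ this has probability at most $e^{-\mu^2\ell/2}$.

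With $\gamma=M/2$, the mean Bloch vector satisfies

$$\dot x=-\omega y-\gamma x+vz,\qquad\dot y=\omega x-\gamma y,\qquad\dot z=-vx.$$

Put $\Gamma=v^2/(\gamma^2+\omega^2)$ and $F=z+v(\omega y-\gamma x)/(\gamma^2+\omega^2)$. Then $\dot F=-\gamma\Gamma z$ and $F\ge-\sqrt{1+\Gamma}$. Starting from $z=-1$, we deduce that $\int_0^\ell z\le1/M$; for $v=0$ this is trivial.

Thus $\tilde Y_\ell/\ell$ has mean at most $C/\ell$ and bounded second moment. As in Lemma 10, the probability of an alarm is bounded below for large $\ell$. $\square$

The same lemmas show that the exceptional set in Theorem 1 can be any bounded countable set.

**Proposition 2.** *Assume H1, H2 and $\eta<1$. For every bounded countable set $S$, there is a bounded controller such that $p_t\to0$ almost surely, for all $b\in S$ and all initial states.*

*Proof.* In each trial, perform the reset and draw $U$ from a law charging every point of $S$. Hold $U$ through windows with $\ell=n_0,n_0+1,\dots$ until the first alarm.

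If $U\ne b$, an alarm occurs almost surely, by Lemma 11. If $U=b$ and $n_0$ is large, Lemmas 10 and 12 bound below the probability that no alarm ever occurs. Almost surely, some trial with $U=b$ therefore lasts forever.

During such a trial, $p_t$ is a bounded martingale, so it converges. By Lemma 11, a window starting at time $t$ raises an alarm with conditional probability at least $cp_t$. The conditional Borel–Cantelli lemma forces the limit to be zero. $\square$

## VI. Quantum spin-$\frac12$ systems with perfect detection

In this section we consider a spin-$\frac12$ system with $\eta=1$, $\omega=0$ and $M$ known. We rescale time so that $M=1$, which does not affect the limits below. Then $p=(1-z)/2$ and

$$dx=\big((u-b)z-\tfrac x2\big)dt-xz\,dW,\qquad dz=-(u-b)x\,dt+(1-z^2)\,dW.$$

As in [3], we couple the actual state with an estimated one. The latter is the pure state $(\hat x,\hat z)=(\sin\theta,\cos\theta)$, computed with an estimate $\hat b$ of the offset:

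$$d\theta=\big(u-\hat b+\tfrac12\hat x\hat z\big)dt-\hat x\,d\tilde Y.\tag{10}$$

Set $e=\hat b-b$, $q=\frac12(1-x\hat x-z\hat z)$ and $\xi=\frac12(x\hat z-z\hat x)$. Itô's formula gives

$$
\begin{aligned}
dq&=(e\xi-\hat x^2q)\,dt-(z+\hat z)q\,dW,\\
d\xi&=\big(\tfrac e2(1-2q)-\tfrac12\xi+\hat x\hat zq\big)dt-(z\xi+\hat xq)\,dW,\\
z&=\hat z(1-2q)-2\hat x\xi.
\end{aligned}\tag{11}
$$

Moreover, $\xi^2\le q$ and $p\le(|\theta|/2+\sqrt q)^2$.

The damping term $-\hat x^2q$ is the mechanism by which feedback stabilizes tilted pure states of a known qubit in [20]. We let the tilt tend to zero slowly enough for this damping to prevent jumps, and we alternate its sign to identify $b$.

### A. A stabilizing controller

Let $r_k^2=200\,(\log k)/k$. Fix $k_0$ such that $r_k$ is decreasing and at most $\frac12$ for $k\ge k_0$. Apply $u=0$ until time $2^{k_0}$, and start (10) there with $\theta=\hat b=0$.

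*Stage $k$* is the interval $[2^k,2^{k+1})$. Let $r(t)$ be continuous, with $r(2^{k_0})=0$. It equals $r_k$ on the first half of stage $k$ and $-r_k$ on the second, except on a linear ramp of duration $2^{-k}$ at the start of each half. During stage $k$, keep $\hat b=\hat b_k$ constant and apply

$$u_t=\hat b_k+\dot r(t)-64^k\big(\theta_t-r(t)\big).\tag{12}$$

Let $y_+$ and $y_-$ be the increments of $\tilde Y$ over the two halves, divided by $2^{k-1}$. With $\mathsf s=\sin r_k$ and $\mathsf c=\cos r_k$, let $\hat b_{k+1}$ be the projection on $[-\beta,\beta]$ of

$$\hat b_k-\frac{\mathsf s\mathsf c}2\cdot\frac{y_--y_+}{y_++y_--2\mathsf c\,y_+y_-}.\tag{13}$$

The fraction is read as zero if its denominator vanishes.

**Theorem 4.** *Consider a spin-$\frac12$ system with $\eta=1$, $\omega=0$ and known $M$. For every $|b|\le\beta$ and every initial state, the controller (10), (12), (13) gives*

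$$\limsup_{t\to\infty}\frac{\log t}{\log\log t}\,p_t\le35\qquad\mathbb P_b\text{-almost surely}.$$

*Proof.* *Step 1: tracking.* Let $\delta_t=\theta_t-r(t)$ and $\kappa=64^k$. During stage $k$,

$$\mathscr L\delta^4\le-4\kappa\delta^4+6|\delta|^3+6\delta^2\le-\kappa\delta^4+C/\kappa.$$

By induction, $\mathbb E\delta^4\le C\kappa^{-2}$ at the start of the stage. By (4), $|\delta|$ exceeds $2^{-k}$ during the stage with probability at most $C\,16^k2^k/\kappa=C2^{-k}$. Almost surely, this happens in only finitely many stages.

*Step 2: estimation.* Let $\varepsilon_k=k2^{-k/2}$. Average (11) over the first half of stage $k$, and denote time averages by bars. By Step 1 and the exponential martingale inequality, almost surely for large $k$,

$$
\begin{aligned}
e\bar\xi-\mathsf s^2\bar q&=O(\varepsilon_k),\\
\tfrac e2(1-2\bar q)-\tfrac12\bar\xi+\mathsf s\mathsf c\,\bar q&=O(\varepsilon_k),\\
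y_+-\mathsf c(1-2\bar q)+2\mathsf s\bar\xi&=O(\varepsilon_k).
\end{aligned}
$$

On the second half, the same relations hold with $-\mathsf s$ and $y_-$. The linear system for $(\bar q,\bar\xi)$ has determinant $\Delta_\pm/2$, where

$$\Delta_\pm=\mathsf s^2\mp2\mathsf s\mathsf ce+2e^2\ge c(\mathsf s^2+e^2).$$

Solving it gives $y_\pm=F_\pm+O(\varepsilon_k\mathsf s^{-2})$, with the bounded quantities $F_\pm=\mathsf s(\mathsf s\mathsf c\mp2e)/\Delta_\pm$. A direct computation shows that

$$F_--F_+=\frac{4\mathsf se(\mathsf s^4+2e^2)}{\Delta_+\Delta_-},\qquad F_++F_--2\mathsf cF_+F_-=\frac{2\mathsf c\mathsf s^2(\mathsf s^4+2e^2)}{\Delta_+\Delta_-}.$$

With $F_\pm$ in place of $y_\pm$, the correction in (13) is thus exactly $e$, and its denominator is at least $c\,\mathsf s^6$. It follows that $|\hat b_{k+1}-b|\le C\varepsilon_k\mathsf s^{-8}\le Ck^52^{-k/2}$. Almost surely, for large $k$, the error during stage $k$ therefore satisfies

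$$e^2\le k^{11}2^{-k}.\tag{14}$$

*Step 3: absence of jumps.* Take $k$ large. We work on the event (14), which is determined at the start of stage $k$, and we stop when $|\delta|$ exceeds $2^{-k}$. Outside the ramps, $\hat x^2\ge r_k^2/2$, so

$$\mathscr Lq\le e^2/r_k^2-r_k^2q/4.$$

Integrate over the last quarter of the stage. On the event that no stopping occurs, the terminal value of $q$ has expectation at most $e^{-r_k^22^k/16}+4k^{13}2^{-k}$. By Steps 1 and 2 and the Borel–Cantelli lemma, $q_{2^k}\le k^{-5}$ almost surely for large $k$.

Now let $\gamma=r_k^2/8$. Itô's formula applies to $q^{1+\gamma}$, by approximation with $(q+\varepsilon)^{1+\gamma}$. Outside the ramps it gives

$$\mathscr Lq^{1+\gamma}\le(1+\gamma)\,q^\gamma\big(|e|\sqrt q-r_k^2q/4\big).$$

The last factor is at most $e^2/r_k^2$, and it is positive only if $q<16e^2/r_k^4$. Since $2^{-k\gamma}=k^{-25\log2}\le k^{-17}$, we get from (14)

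$$\mathscr Lq^{1+\gamma}\le2\,(16k^{13}2^{-k})^\gamma\,k^{12}2^{-k}\le Ck^{-5}2^{-k}.$$

On the ramps, of total length $2^{1-k}$, the drift is bounded by a constant. If $q_{2^k}\le k^{-5}$, then by (4) the stopped process reaches $k^{-2}$ during the stage with probability at most $Ck^{-5}k^{2+2\gamma}\le Ck^{-3}$.

Almost surely, $q\le k^{-2}$ throughout stage $k$ for all large $k$. Consequently $p_t\le(1+o(1))\,r_k^2/4$. Since $k\sim\log t/\log2$, the upper limit in the theorem is at most $50\log2<35$. $\square$

### B. Optimality of the rate and need for unbounded controls

From now on $\rho_0=P$, and $u$ is an arbitrary controller. The state $\rho^{b'}$ is then the pure state (10) with $\hat b=b'$ and $\theta_0=0$. Thus (11) compares $\rho^b$ and $\rho^{b'}$ under $\mathbb P_b$, with $e=b'-b$. Define

$$E_{T,r}(b)=\{p_t^b\le r^2/4\ \text{ for all }t\in[T,2T]\}.$$

**Lemma 13.** *For $r$ small enough, $|b|,|b'|\le\beta$ and $0<|e|\le r$,*

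$$\mathbb P_b\big(E_{T,r}(b)\cap E_{T,r}(b')\big)\le\frac{Cr^2}{Te^2}\,|e|^{-4r^2}.$$

*If $u$ is bounded, the factor $|e|^{-4r^2}$ can be omitted.*

*Proof.* Let $\tau$ be the first time after $T$ at which $p$ or $p'$ exceeds $r^2/4$, capped at $2T$. On $[T,\tau)$ we have $|\hat x|\le r$, $q\le r^2$ and $z,\hat z\ge1-r^2/2$.

The function $G=q+2e\xi+3e^2$ satisfies $q/2+e^2\le G\le6r^2$. By (11),

$$\mathscr LG=e^2(1-2q)-\hat x^2q+2e\hat x\hat zq\ge e^2(1-3q)-2\hat x^2q.$$

If $q<100e^2$, this is at least $e^2/2$ for small $r$. If $q\ge100e^2$, then $G\le1.23\,q$, and the diffusion coefficient of $G$ has modulus at least $1.7\,q$. For every increasing convex $C^2$ function $\Phi$, it follows that

$$\mathscr L\Phi(G)\ge\tfrac12e^2\Phi'(G)+1_{\{q\ge100e^2\}}\,q\,\big(G\Phi''(G)-2\hat x^2\Phi'(G)\big).\tag{15}$$

Take $\Phi(0)=0$ and $\Phi'(G)=G^{2r^2}$. The last term of (15) is then nonnegative, while $\Phi'(G)\ge|e|^{4r^2}$ and $\Phi(G)\le6r^2$. Dynkin's formula gives

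$$\tfrac12|e|^{2+4r^2}\,\mathbb E_b(\tau-T)\le6r^2.$$

Since $\tau=2T$ on the event in the statement, the first assertion follows.

Suppose now that $u$ is bounded. Then $\hat x$ has drift bounded by a constant $K_0$, and diffusion coefficient $-\hat x\hat z$. Let $K=4K_0+8$ and $\Psi=e^{-K/|\hat x|}$, which is a smooth function of $\hat x$. On $[T,\tau)$,

$$\mathscr L\Psi\ge\frac{K\Psi}{\hat x^2}\Big(\frac K4-K_0-1\Big)\ge\Psi.$$

Take $\Phi(0)=0$ and $\Phi'(G)=\exp\big(2K^2/\log(1/G)\big)$. For small $r$ we have $1\le\Phi'\le2$, and

$$G\Phi''(G)=\frac{2K^2\,\Phi'(G)}{\log^2(1/G)}.$$

If $|\hat x|\le K/\log(1/G)$, the last term of (15) is nonnegative. Otherwise $G<\Psi$, and that term is at least $-8r^2G\ge-\Psi$. Hence $\Phi(G)+\Psi$ has drift at least $e^2/2$, and it is at most $Cr^2$. Dynkin's formula again concludes the proof. $\square$

**Theorem 5.** *Consider a spin-$\frac12$ system with $\eta=1$ and $\omega=0$, started at the target. For any controller and almost every $b\in\mathbb R$,*

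$$\limsup_{t\to\infty}\frac{\log t}{\log\log t}\,p_t\ge\frac1{10}\qquad\mathbb P_b\text{-almost surely}.$$

*If the controller is bounded, then for almost every $b$ we have $\limsup p_t=1$, $\mathbb P_b$-almost surely.*

*Proof.* *Step 1: nearby offsets give nearby laws.* With $X$ as in (6), let $f_0=\mathbb E_*\mathrm{Tr}X$ and $f_1=\mathbb E_*\mathrm{Tr}(2J_yX)$. The control commutes with $J_y$ and drops out:

$$\dot f_0=-\tfrac{ie}2f_1,\qquad\dot f_1=-\tfrac{ie}2f_0-\tfrac12f_1,\qquad f_0(0)=1,\quad f_1(0)=0.$$

As $|f_0|\le1$, we get $|f_1|\le|e|$ and $|1-f_0(t)|\le e^2t/2$. By Lemma 3 and (5), the total variation distance between $\mathbb P_b$ and $\mathbb P_{b'}$ on $\mathcal F_t$ is at most $|e|\sqrt t$.

*Step 2: few nearby offsets can be regulated together.* Fix $R>0$ and $n\ge2$. For $|b|\le R+1$ and $1\le j\le n$, put

$$b_j=b+jn^{-3}T^{-1/2},\qquad E_j=E_{T,r}(b_j).$$

On $\mathcal F_{2T}$, each $\mathbb P_{b_j}$ is within $\sqrt2/n^2$ of $\mathbb P_b$. Bonferroni's inequality under $\mathbb P_b$ therefore gives

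$$\sum_j\mathbb P_{b_j}(E_j)\le3+\sum_{i<j}\mathbb P_{b_i}(E_i\cap E_j).$$

Whenever the last sum is at most one for all these $b$, integration over $b$ yields

$$\int_{-R}^R\mathbb P_b\big(E_{T,r}(b)\big)\,db\le\frac{8(R+1)}n.\tag{16}$$

*Step 3: conclusion.* Take $r^2=\frac25\log\log T/\log T$. By Lemma 13 with $\beta=R+2$, the sum over pairs is at most

$$C_n\,r^2T^{2r^2}=C_n\,r^2(\log T)^{4/5}\longrightarrow0.$$

So (16) holds for large $T$. If the upper limit in the theorem is smaller than $\frac1{10}$, then $E_{T,r}(b)$ occurs for all large $T$. Apply Fatou's lemma, and let $n\to\infty$ and then $R\to\infty$. This proves the first assertion.

If $u$ is bounded, the sum over pairs is at most $Cn^8r^2$. Then (16) holds for a small fixed $r=r(n)$ and all large $T$. If $p_t\to0$, then $E_{T,r}(b)$ occurs for all large $T$. The same argument gives $\mathbb P_b(p_t\to0)=0$ for almost every $b$, and Lemma 6 completes the proof. $\square$

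## VII. Conclusion

The almost sure robustness established in [3] does not extend to input offsets. With inefficient detection, no bounded controller stabilizes a non-degenerate target for more than countably many offsets that couple it to other levels. Under a reachability assumption, the offset can nevertheless be learned in closed loop at a cumulative cost of order $\log^2T$, which is optimal. For spin-$\frac12$ systems with no free Hamiltonian and known measurement strength, almost sure convergence from all initial states, over a bounded interval of offsets, is achievable exactly when detection is perfect and unbounded controls are allowed.

We have not determined the sharp constants in the two rates. It also remains open whether almost sure convergence is possible under perfect detection with a free Hamiltonian or with more than two levels, and what happens for degenerate targets such as code spaces.
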